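# Nonmonotone viscosity terms for the split common fixed point problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact viscosity algorithm of Wang and Wang for consistent split common fixed point problems with multiple output sets, governed by demicontractive mappings with the demiclosedness property. Their convergence theorems require the viscosity mapping $f$ to be a contraction. We assume instead that $f$ is continuous and bounded on bounded sets, that $I-f$ is of class $(S_+)$, and that $f$ satisfies a local trace condition of order two. Such a mapping may expand in one direction, and $I-f$ need not be pseudomonotone. Under the same parameter conditions, every bounded sequence generated by the algorithm is relatively compact, and all its cluster points solve the associated variational inequality. Each such sequence converges strongly if the solution set of that inequality is totally disconnected. In separable spaces, strong convergence also holds after a generic translation of $f$. The order two cannot be increased. Two boundedness criteria and two applications are given.

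**Keywords.** Demicontractive mapping; Hausdorff measure; Multiple output sets; Nonmonotone variational inequality; Viscosity.

**2020 MSC.** 47J25, 47H09, 47J20, 37L30.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. Censor and Segal [2] replaced both sets by fixed point sets, and Moudafi [3] treated the resulting problem for demicontractive mappings.

Several linear measurements lead to the split common fixed point problem with multiple output sets. Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $T_0:H\to H$ and $T_i:H_i\to H_i$. One seeks a point of

$$\Omega=\operatorname{Fix}(T_0)\cap\bigcap_{i=1}^N A_i^{-1}\big(\operatorname{Fix}(T_i)\big).\tag{1.1}$$

Reich et al. [4] solved this problem by a self-adaptive viscosity method. In 2022, F. Wang [5] proved strong convergence for demicontractive mappings, and Cui and Wang [6, 7] later gave other schemes and weaker step size conditions.

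In 2026, Wang and Wang [8] studied the iteration

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nT_{0,\lambda}\Big(x_n-\tau_n\sum_{i=1}^NA_i^*(I-T_i)A_ix_n\Big)+e_n,\tag{1.2}$$

where $T_{0,\lambda}=(1-\lambda)I+\lambda T_0$ and $\tau_n$ is self-adaptive. For a contraction $f$, they proved strong convergence to the only point of

$$\Gamma=\{z\in\Omega:\ \langle (I-f)z,p-z\rangle\ge0\ \text{ for all }p\in\Omega\}.\tag{1.3}$$

The contraction hypothesis goes back to Moudafi [9], and it has been weakened for related schemes. Suzuki [10] allowed Meir–Keeler contractions. The hybrid steepest descent method allows $I-f$ to be Lipschitz and strongly monotone [11], or Lipschitz and paramonotone in finite dimension [12]. Cegielski et al. [13] treated continuous strongly monotone operators in Euclidean space. All these results rest on monotonicity. Iiduka [14] considered nonmonotone operators, but assumed that a residual of the generated sequence is of smaller order than the step size.

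We prove a convergence theorem for (1.2) that needs neither monotonicity nor a rate assumption on the iterates. We use a scale of trace conditions $(\mathrm T_d)$, $d>0$, in which $(\mathrm T_1)$ amounts to local strong monotonicity of $I-f$. For a $C^1$ mapping of $\mathbb R^k$, condition $(\mathrm T_2)$ holds if the two largest eigenvalues of the symmetric part of $f'$ have sum less than $2$. Thus one eigenvalue may exceed $1$.

Suppose that $f$ is continuous and bounded on bounded sets and that $I-f$ is of class $(S_+)$. Under the assumptions of [8] on the problem and the parameters, we obtain the following.

- Under $(\mathrm T_2)$, every bounded sequence generated by (1.2) is relatively compact and its cluster points lie in $\Gamma$. It converges strongly if $\Gamma$ is totally disconnected (Theorem 3.1). Together with the boundedness criterion in Proposition 3.2, this contains both main theorems of [8].
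- If moreover $H$ is separable, then for all $u$ outside a meager set, every bounded sequence generated with $f+u$ converges strongly (Theorem 3.4).
- Both statements fail under $(\mathrm T_d)$ for every $d>2$, even for linear mappings of the plane (Proposition 3.5).

The eigenvalue condition comes from the convergence theorem of R. A. Smith [15] for smooth differential equations; see also Li and Muldowney [16]. Their arguments use linearization and the closing lemma. Here the limiting dynamics is constrained by an arbitrary closed convex set in a Hilbert space, so it need not be differentiable, and the iterates follow it only approximately. We replace linearization by an entropy estimate for Gaussian mixtures, and the closing lemma by a winding argument. We know of no earlier use of such a condition for viscosity methods.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Cluster points are taken in the norm topology. For a nonempty closed convex set $C$, the metric projection is $P_C$ and the normal cone is $N_C$. The $d$-dimensional Hausdorff measure is $\mathcal H^d$. Throughout, $F=I-f$.

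**Definition 2.1.** A mapping $T$ with a fixed point is *$\kappa$-demicontractive*, where $\kappa<1$, if
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$$
for all $x$ and all $p\in\operatorname{Fix}(T)$. It has the *demiclosedness property* if $w_j\rightharpoonup w$ and $w_j-Tw_j\to0$ imply $Tw=w$.

**Definition 2.2** (Browder; see [17]). The mapping $F:H\to H$ is of *class $(S_+)$* if $w_j\rightharpoonup w$ and $\limsup_j\langle Fw_j,w_j-w\rangle\le0$ imply $w_j\to w$.

**Definition 2.3.** Let $d>0$. The mapping $f$ satisfies the *trace condition $(\mathrm T_d)$ on $\Omega$* if, for each $a\in\Omega$, there are a neighborhood $V$ of $a$, a real number $\rho<1$ and finitely many vectors $v_k$ such that $\sum_k\|v_k\|^2<d(1-\rho)$ and

$$\langle f(x)-f(y),x-y\rangle\le\rho\|x-y\|^2+\sum_k\langle v_k,x-y\rangle^2,\qquad x,y\in V\cap\Omega.\tag{2.1}$$

A contraction satisfies $(\mathrm T_d)$ for every $d$, with $v_k=0$.

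Property $(S_+)$ is automatic in finite dimension. It also holds if (2.1) is valid on all of $H$ with one choice of $\rho$ and $v_k$, or if $f$ is a $\rho$-contraction plus a compact mapping. Indeed, in both cases $w_j\rightharpoonup w$ gives
$$\langle Fw_j,w_j-w\rangle\ge(1-\rho)\|w_j-w\|^2-o(1).$$

**Example 2.4.** Let $\dim H\ge2$ and let $f$ be of class $C^1$. Suppose that, for each $a\in\Omega$, there is $c<1$ such that
$$\langle f'(a)w,w\rangle+\langle f'(a)w',w'\rangle\le2c$$
for all orthonormal pairs $w,w'$. Then $(\mathrm T_2)$ holds.

To see this, let $B$ be the symmetric part of $f'(a)$ and $\mu$ the maximum of its spectrum. If $\mu\le c$, put $\rho=c$ and $v=0$. Otherwise the spectral subspace of $B$ for $(c,\infty)$ is spanned by one unit eigenvector $w$, and we put $\rho=2c-\mu$ and $v=\sqrt{\mu-\rho}\,w$. In both cases
$$\langle Bx,x\rangle\le\rho\|x\|^2+\langle v,x\rangle^2,\qquad 2\rho+\|v\|^2=2c<2.$$
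Continuity of $f'$ gives (2.1) near $a$ after a small increase of $\rho$. If $f$ is affine, (2.1) holds on all of $H$.

**Example 2.5.** Let $f(x)=f_0(x)+\phi(x)w$, where $f_0$ is a $\rho$-contraction, $\|w\|=1$, and $\phi:H\to\mathbb R$ is a bounded $C^1$ function with $\|\nabla\phi(x)\|<2(1-\rho)$ for all $x$. The second summand is compact, so $F$ is of class $(S_+)$.

Write $\nabla\phi(a)=cw'$ with $c\ge0$ and $\|w'\|=1$, and put $v=\sqrt c\,(w+w')/2$. Then $c\langle w',x\rangle\langle w,x\rangle\le\langle v,x\rangle^2$ and $\|v\|^2\le c$. Hence $(\mathrm T_2)$ holds on $H$.

For instance, $f(x)=\frac32\tanh(\langle w,x\rangle)\,w$ has exactly three fixed points. The zero set of a continuous pseudomonotone operator on $H$, in Karamardian's sense, is convex. So this $F$ is not pseudomonotone.

**Lemma 2.6** ([3]; see [8, Lemma 2.8]). *If $T$ is $\kappa$-demicontractive, then $\operatorname{Fix}(T)$ is closed and convex. For all $x$, all $p\in\operatorname{Fix}(T)$ and all $\lambda>0$,*
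$$2\langle x-Tx,x-p\rangle\ge(1-\kappa)\|x-Tx\|^2,$$
$$\|(1-\lambda)x+\lambda Tx-p\|^2\le\|x-p\|^2-\lambda(1-\kappa-\lambda)\|x-Tx\|^2.$$

The next lemma is a variant of Maingé's subsequence technique [18].

**Lemma 2.7.** *Let $\{s_n\}$ be bounded and $\{b_n\}$ bounded below. Let $0<\alpha_n\to0$ with $\sum\alpha_n=\infty$, and let $\gamma_n\ge0$ with $\sum\gamma_n<\infty$. If*
$$s_{n+1}\le s_n-\alpha_nb_n+\gamma_n\quad\text{for all }n,$$
*then some subsequence satisfies $s_{n_k}\to\limsup_ns_n$ and $\limsup_kb_{n_k}\le0$.*

*Proof.* Put $\ell=\limsup s_n$. If the assertion fails, there are $\eta>0$ and $n_0$ such that $b_n\ge\eta$ whenever $n\ge n_0$ and $s_n>\ell-\eta$. Enlarge $n_0$ so that $\alpha_nb_n\ge-\eta/3$ for $n\ge n_0$ and $\sum_{n\ge n_0}\gamma_n\le\eta/3$.

Some $m\ge n_0$ satisfies $s_m\le\ell-\eta$, since otherwise $s_n\to-\infty$. For $n\ge m$ we have $s_{n+1}\le\max\{s_n,\ell-2\eta/3\}+\gamma_n$. Hence $s_n\le\ell-\eta/3$ for all $n\ge m$, a contradiction. $\square$

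**Lemma 2.8.** *Let $Z\subset H$ be nonempty, compact and convex, and let $\omega>0$. Let $F:Z\to H$ be continuous with $\langle Fx-Fy,x-y\rangle\ge-\omega\|x-y\|^2$. For each $a\in Z$ there is a unique locally Lipschitz curve $\xi(t)=\Phi_ta$ in $Z$ such that*
$$\dot\xi+F\xi+N_Z(\xi)\ni0\quad\text{a.e. on }[0,\infty),\qquad\xi(0)=a.\tag{2.2}$$
*The mappings $\Phi_t$ form a continuous semiflow, and $\|\Phi_ta-\Phi_tb\|\le e^{\omega t}\|a-b\|$.*

*Proof.* The operator $\mathcal A=F+\omega I+N_Z$ is monotone and has domain $Z$. For each $y\in H$, the mapping $x\mapsto P_Z(y-Fx-\omega x)$ has a fixed point by Schauder's theorem. Thus $I+\mathcal A$ is onto and $\mathcal A$ is maximal monotone.

For a maximal monotone $\mathcal A$, the inclusion $\dot\xi+\mathcal A\xi-\omega\xi\ni0$ has a unique locally Lipschitz solution from each point of the domain [19, Theorem 3.17]. The estimate follows from monotonicity and Gronwall's inequality. $\square$

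The following lemma replaces linearization. The derivative formula in its proof is a form of the relation between mutual information and mean square error [20]. Aishwarya and Li [21] showed that the entropy of a Gaussian mixture does not increase when its centers are contracted. Pairwise entropy bounds of the kind used below appear in [22].

**Lemma 2.9.** *Let $y_1,\dots,y_m:[0,L]\to H$ be Lipschitz, let $\theta\ge0$ be a step function, and put $\Lambda=\int_0^L\theta$. Suppose that, for almost every $t$, there are finitely many vectors $v_k$ with $\sum_k\|v_k\|^2\le\theta(t)$ such that, at time $t$,*
$$\langle\dot y_i-\dot y_j,y_i-y_j\rangle\le\sum_k\langle v_k,y_i-y_j\rangle^2\quad\text{for all }i,j.\tag{2.3}$$
*If $\|y_i(0)-y_j(0)\|\le1$ and $\|y_i(L)-y_j(L)\|^2\ge8(\Lambda+2)$ for all $i\ne j$, then $m<e^{\Lambda+2}$.*

*Proof.* Suppose not. After discarding curves, we may assume that $m=\lceil e^{\Lambda+2}\rceil$.

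For $y=(y_1,\dots,y_m)\in H^m$, take a finite-dimensional subspace $E$ containing all $y_i$, and let $\varphi$ be its standard Gaussian density. Put
$$\varphi_i=\varphi(\cdot-y_i),\qquad p=\frac1m\sum_i\varphi_i,\qquad q_i=\frac{\varphi_i}{mp},$$
$$\mathcal I(y)=\frac1m\sum_i\int_E\varphi_i\log\frac{\varphi_i}{p},\qquad c_{ij}=\int_Eq_iq_j\,p .$$
Enlarging $E$ multiplies all $\varphi_i$ by the same Gaussian factor in the new variables. Hence $\mathcal I$ and $c_{ij}$ do not depend on $E$. The $c_{ij}$ are symmetric and nonnegative, with sum $1$.

We have $\mathcal I=\int\varphi\log\varphi-\int p\log p$ and $\nabla\log p(w)=\sum_jq_j(w)y_j-w$. Since $|\log p|$ grows at most quadratically, we may differentiate under the integral and integrate by parts:
$$\nabla_{y_i}\mathcal I=-\frac1m\int\varphi_i\nabla\log p=\frac1m\int\varphi_i\Big(y_i-\sum_jq_jy_j\Big)=\sum_jc_{ij}(y_i-y_j).$$
We can choose $E$ to contain any given finite set of directions. So $\mathcal I$ is Gâteaux differentiable on $H^m$ and Lipschitz on bounded sets. Along the given curves it is therefore Lipschitz, and
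$$\frac{d}{dt}\mathcal I(y(t))=\frac12\sum_{i,j}c_{ij}\langle\dot y_i-\dot y_j,y_i-y_j\rangle\quad\text{a.e.}\tag{2.4}$$

Let $v\in H$, and take $E$ to contain $v$. A variance is at most the mean square deviation from any constant, so for $w\in E$,
$$\frac12\sum_{i,j}q_i(w)q_j(w)\langle v,y_i-y_j\rangle^2\le\sum_iq_i(w)\langle v,y_i-w\rangle^2.$$
Integration against $p$ gives $\frac12\sum_{i,j}c_{ij}\langle v,y_i-y_j\rangle^2\le\|v\|^2$. By (2.3) and (2.4),
$$\mathcal I(y(L))\le\mathcal I(y(0))+\Lambda.$$
Since $\log p\ge\frac1m\sum_j\log\varphi_j$, we also have $\mathcal I(y)\le\frac1{2m^2}\sum_{i,j}\|y_i-y_j\|^2$. Applying this at time $0$ gives $\mathcal I(y(L))\le\Lambda+\frac12$.

On the other hand, $\log(1+s)\le\sqrt s$ for $s\geq 0$, and $\int\sqrt{\varphi_i\varphi_j}=e^{-\|y_i-y_j\|^2/8}$. At time $L$ we obtain
$$\log m-\mathcal I=\frac1m\sum_i\int\varphi_i\log\Big(1+\sum_{j\ne i}\frac{\varphi_j}{\varphi_i}\Big)\le\frac1m\sum_i\sum_{j\ne i}\int\sqrt{\varphi_i\varphi_j}\le(m-1)e^{-\Lambda-2}\le1.$$
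Thus $\mathcal I(y(L))\ge\Lambda+1$, a contradiction. $\square$

## 3. Main results

We make the following assumptions.

**(A1)** The set $\Omega$ is nonempty. For $i=0,\dots,N$, the mapping $T_i$ is $\kappa_i$-demicontractive and has the demiclosedness property. Moreover, $0<\lambda<1-\kappa_0$.

**(A2)** $\alpha_n,\delta_n>0$, $\beta_n\ge0$, $\alpha_n+\beta_n+\delta_n=1$, $\sum\alpha_n=\infty$ and $\alpha_n/\delta_n\to0$. In particular, $\alpha_n\to0$.

**(A3)** $\|e_n\|\le\varepsilon_n\alpha_n+\gamma_n$, where $\varepsilon_n,\gamma_n\ge0$, $\varepsilon_n\to0$ and $\sum\gamma_n<\infty$.

Put $\kappa=\min_{1\le i\le N}(1-\kappa_i)$ and
$$g(x)=\sum_{i=1}^NA_i^*(I-T_i)A_ix,\qquad R(x)=\Big(\sum_{i=1}^N\|(I-T_i)A_ix\|^2\Big)^{1/2}.$$
Let $\tau(x)=\kappa R(x)^2/(2\|g(x)\|^2)$ if $g(x)\neq0$, and $\tau(x)=0$ otherwise. With $Yx=x-\tau(x)g(x)$ and $U=T_{0,\lambda}Y$, the algorithm of [8] is

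$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nUx_n+e_n,\qquad x_0\in H.\tag{3.1}$$

**Theorem 3.1.** *Assume (A1)–(A3). Let $f:H\to H$ be continuous and bounded on bounded sets, let $I-f$ be of class $(S_+)$, and let $f$ satisfy $(\mathrm T_2)$ on $\Omega$. Then every bounded sequence $\{x_n\}$ generated by (3.1) is relatively compact, and its cluster points form a nonempty compact connected subset of $\Gamma$. In particular,*
$$\operatorname{dist}(x_n,\Gamma)\to0.$$
*If $\Gamma$ is totally disconnected, for example countable, then $\{x_n\}$ converges strongly to a point $z$ with $z=P_\Omega f(z)$.*

*Proof.* The proof has five steps.

**Step 1.** *A one-step estimate.* We begin as in [5, 8]. Let $p\in\Omega$. Lemma 2.6 gives $2\langle g(x),x-p\rangle\ge\kappa R(x)^2$. In particular, $g(x)=0$ implies $R(x)=0$. By the choice of $\tau$,
$$\|Yx-p\|^2\le\|x-p\|^2-\|x-Yx\|^2.$$
Define
$$D(x)=\|x-Yx\|^2+\lambda(1-\kappa_0-\lambda)\|(I-T_0)Yx\|^2,\qquad c_0=1+\frac{\lambda}{1-\kappa_0-\lambda}.$$
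Lemma 2.6 and the Cauchy–Schwarz inequality yield
$$\|Ux-p\|^2\le\|x-p\|^2-D(x),\qquad\|x-Ux\|^2\le c_0D(x).\tag{3.2}$$

We also have $\kappa R(x)^2=2\|x-Yx\|\,\|g(x)\|$ and $\|g(x)\|\le(\sum_i\|A_i\|^2)^{1/2}R(x)$. So $D(w_j)\to0$ forces $R(w_j)\to0$, $w_j-Yw_j\to0$ and $(I-T_0)Yw_j\to0$. By demiclosedness,
$$w_j\rightharpoonup w\ \text{ and }\ D(w_j)\to0\quad\Longrightarrow\quad w\in\Omega.\tag{3.3}$$

Write $x_{n+1}=u_n-\alpha_nFx_n+e_n$, where $u_n=(1-\delta_n)x_n+\delta_nUx_n$. By (3.2),
$$\|u_n-p\|^2\le\|x_n-p\|^2-\delta_nD(x_n),$$
$$2\alpha_n\langle Fx_n,x_n-u_n\rangle\le\tfrac12\delta_nD(x_n)+2c_0\alpha_n^2\|Fx_n\|^2.$$
Expanding the square gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle Fx_n,x_n-p\rangle-\tfrac12\delta_nD(x_n)+M(\alpha_n^2+\|e_n\|).\tag{3.4}$$
One constant $M$ serves for all $n$ and all $p$ in a given bounded subset of $\Omega$.

**Step 2.** *The sequence is relatively compact, and its cluster set is a connected subset of $\Omega$.* Let $H'$ be the closed linear span of $\{x_n\}$ and one point of $\Omega$. Choose a dense sequence in $\Omega\cap H'$, and let $C_j$ be the convex hull of its first $j$ terms. The numbers
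$$\ell_j=\limsup_n\operatorname{dist}(x_n,C_j)^2$$
decrease to a limit $\ell$. We show that $\ell=0$.

Fix $j$. By (3.4) with $p=P_{C_j}x_n$, Lemma 2.7 applies to $s_n=\operatorname{dist}(x_n,C_j)^2$ and
$$b_n=2\langle Fx_n,x_n-P_{C_j}x_n\rangle+\frac{\delta_n}{2\alpha_n}D(x_n)-M(\alpha_n+\varepsilon_n).$$
Along the resulting subsequence, the first term of $b_n$ has nonpositive upper limit. Also $D(x_n)\to0$ along it, because $\delta_n/\alpha_n\to\infty$. A sufficiently late term $w_j$ of this subsequence, with $p_j=P_{C_j}w_j$, therefore satisfies
$$D(w_j)\le\frac1j,\qquad\langle Fw_j,w_j-p_j\rangle\le\frac1j,\qquad\|w_j-p_j\|^2\ge\ell_j-\frac1j,$$
$$\operatorname{dist}(w_j,C_i)^2\le\ell_i+\frac1j\qquad(i\le j).$$

For $i\le j$, the point $y=P_{C_i}w_j$ belongs to $C_j$. The projection inequality gives
$$\operatorname{dist}(p_j,C_i)^2\le\|p_j-y\|^2\le\|w_j-y\|^2-\|w_j-p_j\|^2\le\ell_i-\ell+\frac2j.$$
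Each $C_i$ is compact and $\ell_i\to\ell$, so $\{p_j\}$ is totally bounded.

Pass to a subsequence with $p_j\to p$ and $w_j\rightharpoonup w$. By (3.3), $w\in\Omega\cap H'$. Taking limits in $\langle w_j-p_j,y-p_j\rangle\le0$ gives $\langle w-p,y-p\rangle\le0$ for all $y\in\bigcup_iC_i$. By density this also holds for $y=w$, so $w=p$. It follows that $\limsup_j\langle Fw_j,w_j-w\rangle\le0$. Property $(S_+)$ gives $w_j\to p$, and hence $\ell=0$.

Since the $C_j$ are compact subsets of $\Omega$, the sequence $\{x_n\}$ is totally bounded and $\operatorname{dist}(x_n,\Omega)\to0$. Furthermore,
$$\|x_{n+1}-x_n\|\le\alpha_n\|Fx_n\|+2\operatorname{dist}(x_n,\Omega)+\|e_n\|\to0.$$
Thus the cluster set $K$ is a nonempty compact connected subset of $\Omega$.

**Step 3.** *The sequence follows a semiflow.* We use the viewpoint of asymptotic pseudotrajectories [23]. The closed convex hull $Z$ of $K$ is a compact subset of $\Omega$. Cover it by finitely many open neighborhoods from Definition 2.3. For each of them write
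$$\sigma=1-\rho,\qquad\theta=\sum_k\|v_k\|^2.$$
Choose $c,\omega>0$ such that $\theta-2\sigma\le-c$ and $\theta\le\omega$ for all these neighborhoods. Choose $r_*>0$ such that every subset of $Z$ of diameter at most $r_*$ lies in one of them.

By (2.1), $\langle Fx-Fy,x-y\rangle\ge-\omega\|x-y\|^2$ for $x,y\in Z$ with $\|x-y\|\le r_*$. Dividing segments into equal short pieces extends this inequality to all $x,y\in Z$. Let $\Phi$ be the semiflow of Lemma 2.8.

Put $t_n=\sum_{j<n}\alpha_j$, and let $X(t)=x_n$ for $t_n\le t<t_{n+1}$. We claim that
$$s_k\to\infty,\ \ X(s_k)\to a\quad\Longrightarrow\quad X(s_k+t)\to\Phi_ta\ \text{ locally uniformly in }t\ge0.\tag{3.5}$$

Summing (3.4) and using (A3), we obtain, for $t\geq s$,
$$\|X(t)-p\|^2\le\|X(s)-p\|^2-2\int_s^t\langle FX(r),X(r)-p\rangle\,dr+o(1)\quad\text{as }s\to\infty.$$
The error is uniform for bounded $t-s$ and bounded $p\in\Omega$. The choice $p=P_ZX(s)$ gives $\|X(t)-X(s)\|\le M_1\sqrt{t-s}+o(1)$ for a constant $M_1$.

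The range of $X$ is relatively compact. By the Arzelà–Ascoli argument, every subsequence of $X(s_k+\cdot)$ has a further subsequence converging locally uniformly to a continuous curve $\xi$ in $K$. This curve satisfies $\xi(0)=a$ and
$$\|\xi(t)-p\|^2\le\|\xi(s)-p\|^2-2\int_s^t\langle F\xi(r),\xi(r)-p\rangle\,dr\qquad(p\in\Omega,\ 0\le s\le t).\tag{3.6}$$
Taking $p=\xi(s)$ shows that $\Delta=\max_{s\le r\le t}\|\xi(r)-\xi(s)\|$ satisfies $\Delta^2\le2(t-s)\Delta\max_Z\|F\|$. So $\xi$ is Lipschitz. At each point of differentiability, (3.6) gives $\langle\dot\xi+F\xi,\xi-p\rangle\le0$ for all $p\in Z$. Thus $\xi$ solves (2.2), and uniqueness proves (3.5).

By (3.5), $\Phi_tK\subset K$. Applying (3.5) to a convergent subsequence of $X(s_k-t)$ gives the reverse inclusion. Hence
$$\Phi_tK=K\qquad(t\ge0).\tag{3.7}$$
If $a\in K$ is a rest point of $\Phi$, then (3.6) holds with $\xi\equiv a$, and so $a\in\Gamma$. It remains to show that every point of $K$ is a rest point.

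**Step 4.** *The set $Z_\infty=\bigcap_{t\ge0}\Phi_tZ$ satisfies $\mathcal H^2(Z_\infty)=0$.* We follow the covering scheme of Douady and Oesterlé [24], with Lemma 2.9 in place of derivatives. Fix $L>0$ so large that
$$32(\omega L+2)\,e^{2-cL}\le\tfrac12,$$
and put $\bar r=\frac12r_*e^{-\omega L}$.

Let $\varnothing\neq E\subset Z$ have diameter at most $r$, where $0<r\le\bar r$. Then $\operatorname{diam}\Phi_tE\le r_*/2$ for $t\in[0,L]$. Since $\Phi$ is uniformly continuous on $[0,L]\times Z$, we can divide $[0,L]$ into finitely many intervals, on each of which $\Phi_tE$ stays in one of the chosen neighborhoods. This defines step functions $\sigma(t)$ and $\theta(t)$. Put
$$\Sigma(t)=\int_0^t\sigma,\qquad\Lambda=\int_0^L\theta.$$
Then $\Lambda\le\omega L$ and $\Lambda-2\Sigma(L)\le-cL$.

For $a_1,\dots,a_m\in E$, let $\xi_i(t)=\Phi_ta_i$. Monotonicity of $N_Z$ and (2.1) give, almost everywhere,
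$$\langle\dot\xi_i-\dot\xi_j,\xi_i-\xi_j\rangle\le-\sigma(t)\|\xi_i-\xi_j\|^2+\sum_k\langle v_k,\xi_i-\xi_j\rangle^2,$$
where the $v_k$ belong to the neighborhood used at time $t$. Hence the curves $y_i=r^{-1}e^{\Sigma}\xi_i$ satisfy (2.3), and their initial distances are at most $1$.

By Lemma 2.9, a subset of $\Phi_LE$ whose points have mutual distances at least $\sqrt{8(\Lambda+2)}\,e^{-\Sigma(L)}r$ has fewer than $e^{\Lambda+2}$ elements. Taking a maximal such subset, we cover $\Phi_LE$ by fewer than $e^{\Lambda+2}$ subsets of $Z$ of diameter at most
$$r'=\sqrt{32(\Lambda+2)}\,e^{-\Sigma(L)}r.$$
By the choice of $L$,
$$e^{\Lambda+2}(r')^2\le32(\omega L+2)\,e^{2-cL}r^2\le\tfrac12r^2.$$
In particular $r'\le r$, so the construction can be repeated.

Start with a finite cover of $Z$ by subsets of diameter at most $\bar r$. After $k$ repetitions we have a finite cover of $\Phi_{kL}Z$ whose squared diameters have sum $O(2^{-k})$. This proves the assertion.

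**Step 5.** *Every point of $K$ is a rest point.* Suppose that $a\in K$ and $w:=\Phi_la-a\ne0$ for some $l>0$. As in Whitney's construction of local sections [25], define a Lipschitz function on $Z$ by
$$h(x)=\int_0^l\langle w,\Phi_sx-\Phi_sa\rangle\,ds.$$
Then $h(a)=0$, and
$$\frac d{dt}h(\Phi_tx)=h_1(\Phi_tx),\qquad\text{where } h_1(y)=\langle w,\Phi_ly-y\rangle.$$
The function $h_1$ is continuous and $h_1(a)=\|w\|^2>0$. Choose $r>0$ such that $h_1(y)>0$ whenever $y\in Z$ and $\|y-a\|<2r$. Choose $t'>0$ such that $\|\Phi_ta-a\|<r$ for $0\le t\le t'$. Then $s':=h(\Phi_{t'}a)>0$.

The mapping $\psi(x)=(h(x),\|x-a\|)$ from $Z$ to $\mathbb R^2$ is Lipschitz. By Step 4, $\psi(Z_\infty)$ has Lebesgue measure zero. We may therefore choose
$$(s_0,r_0)\in\big((0,s')\times(r,2r)\big)\setminus\psi(Z_\infty).$$
The compact sets $\Phi_tZ$ decrease to $Z_\infty$, so $(s_0,r_0)\notin\psi(\Phi_{t_*}Z)$ for some $t_*>0$. Thus the continuous complex-valued function
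$$\zeta(x)=\big(r_0-\|\Phi_{t_*}x-a\|\big)+\mathrm i\,\big(h(\Phi_{t_*}x)-s_0\big)$$
has no zero on $Z$.

There is $t''\in(0,t')$ with $h(\Phi_{t''}a)=s_0$. By (3.7), $\Phi_{t''}a=\Phi_{t_*}b$ for some $b\in K$, and then $\zeta(b)$ is a positive real number. Since $Z$ is convex, $\zeta$ has a continuous argument $\Theta:Z\to\mathbb R$ with $\Theta(b)=0$.

Consider a trajectory in $Z$ at a time when $\Theta=0$. At that time $\zeta$ is real and positive. Since $r_0<2r$, the imaginary part of $\zeta$ has positive derivative along the trajectory. So $\Theta$ is positive just after that time and, if the time is positive, negative just before it. In particular, $\Theta$ cannot reach zero from above. Therefore
$$x\in Z,\ \ \Theta(x)\ge0\quad\Longrightarrow\quad\Theta(\Phi_tx)>0\ \text{ for all }t>0.$$
By compactness,
$$2\eta:=\min\{\Theta(\Phi_tx):\ x\in Z,\ \Theta(x)\ge0,\ 1\le t\le2\}>0.$$

Extend $\Theta$ to $H$ by composing it with $P_Z$. By (3.5) and Step 2, for all sufficiently large $s$,
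$$\Theta(X(s))\ge0\quad\Longrightarrow\quad\Theta(X(s+t))\ge\eta\ \text{ for }1\le t\le2.\tag{3.8}$$
The point $\Phi_1b$ lies in $K$ and satisfies $\Theta(\Phi_1b)>0$. Hence the premise of (3.8) holds for arbitrarily large $s$. Applying (3.8) successively at $s,s+1,s+2,\dots$ gives $\Theta(X(t))\ge\eta$ for all large $t$. This contradicts $b\in K$ and $\Theta(b)=0$.

We have proved that $K\subset\Gamma$, and relative compactness gives $\operatorname{dist}(x_n,\Gamma)\to0$. If $\Gamma$ is totally disconnected, the connected set $K$ is a single point, which is then the strong limit of $\{x_n\}$. $\square$

Boundedness can often be read off from the data.

**Proposition 3.2.** *Assume (A1)–(A3), and let $\|f(x)\|\le q\|x\|+b$ for all $x$, where $q,b\ge0$. Every sequence generated by (3.1) is bounded in each of the following cases:*

(i) *$q<1$;*

(ii) *$T_0$ has bounded range and $\lambda\le1$.*

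*Proof.* Fix $p\in\Omega$ and put $r_n=\|x_n-p\|$. In case (i), (3.2) gives, for some constant $b_1$,
$$r_{n+1}\le(1-(1-q)\alpha_n)r_n+b_1\alpha_n+\gamma_n.$$
In case (ii), $\|Ux_n-p\|\le(1-\lambda)r_n+b_2$ for some $b_2$. Since $\alpha_n/\delta_n\to0$, for large $n$ we get
$$r_{n+1}\le(1-\lambda\delta_n/2)r_n+(b_2+1)\delta_n+\gamma_n.$$
In both cases there is $b_3$ with $r_{n+1}\le\max\{r_n,b_3\}+\gamma_n$ for large $n$. The assertion follows from $\sum\gamma_n<\infty$. $\square$

**Remark 3.3.** A contraction satisfies the hypotheses on $f$ in Theorem 3.1 and Proposition 3.2(i), and $\Gamma$ is then a single point. This recovers [8, Theorems 3.1 and 3.3]. Taking $\beta_n=0$ and $e_n=0$ recovers the strong convergence theorem for the variable step size method of [5].

We next show that convergence of the whole sequence is typical. For $u\in H$, let $\Gamma_u$ be the set (1.3) with $f+u$ in place of $f$.

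**Theorem 3.4.** *Let the hypotheses of Theorem 3.1 hold. Suppose that $H$ is separable, or that $(\mathrm T_2)$ holds with the single neighborhood $V=H$. Then there is a meager set $\mathcal N\subset H$, depending only on $f$ and $\Omega$, such that for $u\notin\mathcal N$ every bounded sequence generated by (3.1) with $f+u$ in place of $f$ converges strongly to a point of $\Gamma_u$. If $H$ is finite-dimensional, $\mathcal N$ also has Lebesgue measure zero.*

*Proof.* In $(\mathrm T_2)$, one vector $v$ suffices. Indeed, let $\mu_1\ge\mu_2\ge0$ be the two largest eigenvalues of $x\mapsto\sum_k\langle v_k,x\rangle v_k$, with $\mu_2=0$ in dimension one. Let $w$ be a unit eigenvector for $\mu_1$. Since $\mu_1+\mu_2<2(1-\rho)$, we may replace $\rho$ by $\rho+\mu_2$ and the $v_k$ by $v=\sqrt{\mu_1-\mu_2}\,w$.

By assumption, there are countably many closed sets $B$ whose interiors cover $\Omega$, each with a pair $(\rho,v)$ for which (2.1) holds on $B\cap\Omega$. Let $x\in\Gamma_u\cap B$ and $x'\in\Gamma_{u'}\cap B$. Adding the two variational inequalities and using (2.1) gives
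$$(1-\rho)\|x-x'\|^2\le\langle v,x-x'\rangle^2+\langle u-u',x-x'\rangle.\tag{3.9}$$
For each nondegenerate closed interval $J$ with rational endpoints, define
$$\mathcal N(B,J)=\big\{u\in H:\ J\subset\{\langle v,x\rangle:x\in\Gamma_u\cap B\}\big\}.$$
Let $\mathcal N$ be the union of these countably many sets.

Each $\mathcal N(B,J)$ is closed. To see this, let $u_j\to u$ with $u_j\in\mathcal N(B,J)$. Fix $t\in J$, and choose $z_j\in\Gamma_{u_j}\cap B$ with $\langle v,z_j\rangle=t$. By (3.9), $(1-\rho)\|z_i-z_j\|\le\|u_i-u_j\|$. Hence $z_j$ converges to some $z\in\Gamma_u\cap B$ with $\langle v,z\rangle=t$.

If $v=0$, then $\mathcal N(B,J)$ is empty. If $v\neq0$, suppose that it contains both $u$ and $u'=u+sv$, where $0<s<|J|$. We can choose $x,x'$ in (3.9) with $\langle v,x-x'\rangle=s$. The right side of (3.9) is then zero, so $x=x'$, which contradicts $s>0$. Thus $\mathcal N(B,J)$ meets each line parallel to $v$ in a discrete set. It is therefore nowhere dense, and in finite dimension it is null by Fubini's theorem.

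Finally, $f+u$ satisfies the hypotheses of Theorem 3.1. If a bounded sequence generated with $f+u$ does not converge, its cluster set is a nondegenerate continuum in $\Gamma_u$. By the boundary bumping theorem, a nondegenerate continuum contains a nondegenerate subcontinuum in every neighborhood of each of its points. So some $\Gamma_u\cap B$ contains one. By (3.9) with $u'=u$, the function $\langle v,\cdot\rangle$ is injective on this subcontinuum, and its image is therefore a nondegenerate interval. Hence $u\in\mathcal N$. $\square$

**Proposition 3.5.**

(i) *Theorems 3.1 and 3.4 become false if $(\mathrm T_2)$ is replaced by $(\mathrm T_d)$ for any $d>2$. For each $\rho<1$, they already fail for an error-free iteration in $\mathbb R^2$ with a linear $f$ that satisfies (2.1) with $\sum_k\|v_k\|^2=2(1-\rho)$.*

(ii) *Under the hypotheses of Theorem 3.1, a bounded sequence need not converge if $\Gamma$ is not totally disconnected.*

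*Proof.* Take all $T_i=I$, $\alpha_n=1/(n+3)$ and $\delta_n=1/2$. Then $\Omega=H$ and $x_{n+1}=x_n-\alpha_nFx_n+e_n$.

(i) Let $H=\mathbb R^2$, $e_n=0$, $\sigma=1-\rho$ and
$$F(s,t)=\sigma(-s-2t,\ 2s+t).$$
For $x=(s,t)$ we have $\langle f(x),x\rangle=\rho\|x\|^2+2\sigma s^2$. So (2.1) holds with the single vector $v=(\sqrt{2\sigma},0)$, and $(\mathrm T_d)$ holds for every $d>2$. Here $\Gamma=\{0\}$.

The positive definite form $Q(s,t)=s^2+st+t^2$ satisfies $\langle\nabla Q(x),Fx\rangle=0$ and $Q(Fx)=3\sigma^2Q(x)$. Hence
$$Q(x_{n+1})=(1+3\sigma^2\alpha_n^2)\,Q(x_n).$$
Since $\sum\alpha_n^2<\infty$, every sequence with $x_0\ne0$ is bounded and stays away from $\Gamma$. As $F$ is invertible, replacing $f$ by $f+u$ only translates this example.

(ii) Let $H=\mathbb R$ and $f=I$, which satisfies $(\mathrm T_2)$ with $\rho=0$ and $v=1$. Put $x_n=\sin\log(1+t_n)$, where $t_n=\sum_{j<n}\alpha_j$, and let $e_n=x_{n+1}-x_n$. Then $|e_n|\le\alpha_n/(1+t_n)$, so (A3) holds. The cluster set is $[-1,1]$. $\square$

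## 4. Applications

We apply the results to the two problems treated in [8, Section 4]. In both, $C\subset H$ and $Q_i\subset H_i$ are nonempty closed convex sets, and (A2) and (A3) are assumed.

### 4.1. Split feasibility problems with multiple output sets

Let $\Omega=C\cap\bigcap_{i=1}^NA_i^{-1}(Q_i)$ be nonempty. For a bounded linear operator $G$ on $H$ and $u\in H$, consider the problem of finding $z\in\Omega$ such that
$$\langle Gz-u,p-z\rangle\ge0\quad\text{for all }p\in\Omega.\tag{4.1}$$
In the next theorem, $G$ may be both nonsymmetric and indefinite.

**Theorem 4.1.** *Let $\dim H\ge2$ and let $C$ be bounded. Suppose that there is $c>0$ with*
$$\langle Gw,w\rangle+\langle Gw',w'\rangle\ge c$$
*for all orthonormal pairs $w,w'$. Generate $\{x_n\}$ by (3.1) with $f(x)=x-Gx+u$, $T_0=P_C$, $T_i=P_{Q_i}$, $\lambda=1$ and $\kappa=2$. Then $\{x_n\}$ is relatively compact and all its cluster points solve (4.1). For all $u$ outside a meager set, $\{x_n\}$ converges strongly from every initial point.*

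*Proof.* Projections are $(-1)$-demicontractive and have the demiclosedness property, so (A1) holds. By Example 2.4, $(\mathrm T_2)$ holds, with (2.1) valid on all of $H$. Hence $F$ is also of class $(S_+)$. The sequence is bounded by Proposition 3.2(ii). Now apply Theorems 3.1 and 3.4. $\square$

### 4.2. Split variational inequality problems with multiple output sets

Put $H_0=H$, $Q_0=C$ and $A_0=I$. For $i=0,\dots,N$, let $B_i:H_i\to H_i$ be $\eta_i$-inverse strongly monotone with $\eta_i>0$, and let $0<\mu_i<2\eta_i$. Suppose that
$$\Omega=\{x\in H:\ A_ix\in Q_i\ \text{ and }\ \langle B_iA_ix,y-A_ix\rangle\ge0\ \text{ for all }y\in Q_i,\ i=0,\dots,N\}$$
is nonempty.

**Theorem 4.2.** *Let $f$ be as in Example 2.5. Generate $\{x_n\}$ by (3.1) with $T_i=P_{Q_i}(I-\mu_iB_i)$, $0<\lambda<1$ and $\kappa=1$. Then $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,\Gamma)\to0$. It converges strongly if $\Gamma$ is totally disconnected. If $H$ is separable, then for all $u$ outside a meager set, every sequence generated with $f+u$ converges strongly to a point of $\Gamma_u$.*

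*Proof.* Each $T_i$ is nonexpansive, and its fixed points are the solutions of the variational inequality for $B_i$ on $Q_i$. Thus (A1) holds with $\kappa_i=0$. Example 2.5 gives $(S_+)$ and $(\mathrm T_2)$, and Proposition 3.2(i) applies to every $f+u$. The conclusions follow from Theorems 3.1 and 3.4. $\square$
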